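\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Simplified Analytical Framework for the Nonlinear Best-Worst Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonlinear best-worst method derives criteria weights from a min-max optimization problem. Ratandhara and Kumar obtained its optimal value and an explicit optimal solution for an arbitrary preference scale, by a proof with three cases and eight subcases. We prove the same theorem without this case analysis. We attach one monotone function to each intermediate criterion and one to the best-to-worst comparison. The quantities in the theorem then all solve the same equation, and the theorem follows from two chains of inequalities. The proof is self-contained and holds for all positive comparison values. It also shows that the optimal best-to-worst ratio is unique, which previously needed a separate argument. The best optimal weight set, the optimal interval-weights and the consistency index follow in a few lines each.
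\end{abstract}

\section{Introduction}
A basic task in Multi-Criteria Decision-Making (MCDM) is to turn the judgments of a decision-maker into weights for the criteria. The Best-Worst Method (BWM) of Rezaei \cite{R15} asks only for the comparisons that involve the most or the least important criterion. Its original model, the nonlinear BWM, minimizes the largest absolute difference between a comparison value and the corresponding ratio of weights. Later variants include the linear \cite{R16}, multiplicative \cite{BR} and goal programming \cite{AE} models.

The nonlinear model can have many optimal solutions, and Rezaei \cite{R16} described them by interval-weights. Wu et al.\ \cite{Wu} recast the model as the search for a nearest consistent set of comparisons. They gave closed formulas and selected one solution by a secondary objective. Yuen \cite{Y} gave closed-form methods for the consistency ratio of the model, one of which takes the maximum of an edge error matrix. Ratandhara and Kumar \cite{RK} showed that the formulas of \cite{Wu} can fail outside the Saaty scale and for aggregated group judgments. Their main theorem \cite[Theorem 2]{RK} gives the optimal value and an optimal solution for every scale.

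This paper gives a simpler proof of that theorem. It rests on two observations.
\begin{enumerate}[(i)]
\item Each candidate for the optimal value solves an equation $f_k(x)=f_l(-x)$, where $f_k$ and $f_l$ belong to one family of monotone functions. If the solutions are allowed to have either sign, the criteria need not be classified.
\item A pair of functions with the largest solution determines the best-to-worst ratio. Monotonicity then makes this ratio admissible for all other criteria.
\end{enumerate}
The formulas are due to \cite{Wu,RK}. In particular, the equations for the candidates, and the device of moving two comparison values by the same amount, go back to \cite{Wu}. Observation (ii) is the familiar idea behind Helly's theorem \cite{H} on the line, that pairwise intersecting intervals have a common point. Our contribution is the proof, which uses no result of these papers.

Section 2 fixes the notation and states the theorem, and Section 3 describes the existing proof. Section 4 contains the new proof, its consequences and two examples. Section 5 concludes.

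\section{Preliminaries}
We recall the model and the theorem in the notation of \cite{RK}.

\subsection{Basic Concepts}
Let $C=\{1,\ldots,n\}$, $n\geq3$, index the criteria. Let $b$ be the best and $w$ the worst criterion, and put $D=C\setminus\{b,w\}$. A Pairwise Comparison System (PCS) consists of vectors $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})^T$ with $a_{bb}=a_{ww}=1$. It is \emph{consistent} if $a_{bi}a_{iw}=a_{bw}$ for every $i\in D$. Unless stated otherwise, the given entries are arbitrary positive numbers, so they may come from any scale or from the aggregation of several decision-makers. We write $x_+=\max\{x,0\}$.

\subsection{Nonlinear BWM}
The model of \cite{R15} is
\begin{equation}\label{weights}
\epsilon^*=\min\ \max_{i\in D}\left\{\Big|\frac{w_b}{w_i}-a_{bi}\Big|,\ \Big|\frac{w_i}{w_w}-a_{iw}\Big|,\ \Big|\frac{w_b}{w_w}-a_{bw}\Big|\right\},
\end{equation}
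where the minimum is over nonnegative weights with sum $1$ for which the ratios are defined. Taking the ratios as variables gives the problem of \cite{Wu}:
\begin{equation}\label{problem}
\begin{split}
&\min\eta\quad\text{subject to:}\\
&|\tilde a_{bi}-a_{bi}|\leq\eta,\quad |\tilde a_{iw}-a_{iw}|\leq\eta,\quad |\tilde a_{bw}-a_{bw}|\leq\eta,\\
&\tilde a_{bi}\tilde a_{iw}=\tilde a_{bw},\quad \tilde a_{bi},\tilde a_{iw},\tilde a_{bw}\geq0\quad\text{for all }i\in D.
\end{split}
\end{equation}
Its optimal value is denoted by $\eta^*$. An optimal solution, with $\tilde a_{bb}=\tilde a_{ww}=1$, is called an \emph{optimally modified PCS}. It is a \emph{best} optimally modified PCS if, among all optimal solutions, it minimizes $\max\{|\tilde a_{bi}-a_{bi}|,|\tilde a_{iw}-a_{iw}|\}$ for every $i\in C$.

\subsection{The Existing Analytical Framework}
Let $D_1=\{i\in D:a_{bi}a_{iw}<a_{bw}\}$ and $D_2=\{i\in D:a_{bi}a_{iw}>a_{bw}\}$. For $i,j\in D$, put
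\begin{equation}\label{roots}
\begin{split}
x_{0,i}&=\frac{a_{bi}+a_{iw}+1-\sqrt{(a_{bi}+a_{iw}+1)^2-4(a_{bi}a_{iw}-a_{bw})}}{2},\\
x_{i,j}&=\frac{a_{bj}a_{jw}-a_{bi}a_{iw}}{a_{bi}+a_{iw}+a_{bj}+a_{jw}}.
\end{split}
\end{equation}
The quantities used in \cite{RK} are $\epsilon_i=|x_{0,i}|$ and $\epsilon_{i,j}=|x_{i,j}|$. For $t>0$, let $P(t)$ be the PCS with $\tilde a_{bw}=t$ and, for $i\in D$,
\begin{equation}\label{pcs}
\tilde a_{bi}=\frac{a_{bi}-a_{iw}+\sqrt{(a_{bi}-a_{iw})^2+4t}}{2},\qquad
\tilde a_{iw}=\frac{a_{iw}-a_{bi}+\sqrt{(a_{bi}-a_{iw})^2+4t}}{2}.
\end{equation}
These two numbers are positive, their product is $t$, and their difference is $a_{bi}-a_{iw}$. So $P(t)$ is consistent, and it moves $a_{bi}$ and $a_{iw}$ by the same amount.

\begin{theorem}[{\cite[Theorem 2]{RK}}]\label{main}
Let $m=\max\{\epsilon_i,\epsilon_{i,j}:i,j\in D\}$. Then $\eta^*=m$, and $P(t)$ is an optimally modified PCS for each of the following values of $t$.
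\begin{enumerate}
\item $t=a_{bw}-m$, if $m=\epsilon_{i_0}$ with $i_0\in D_1$.
\item $t=a_{bw}+m$, if $m=\epsilon_{j_0}$ with $j_0\in D_2$.
\item $t=(a_{bi_0}+m)(a_{i_0w}+m)$, if $m=\epsilon_{i_0,j_0}$ with $i_0,j_0\in D$ labelled so that $a_{bi_0}a_{i_0w}\leq a_{bj_0}a_{j_0w}$.
\end{enumerate}
\end{theorem}

The labelling in statement 3 is tacit in \cite{RK}, whose proof uses it. Example 1 below shows that it is needed.

\section{Research Gap}
The argument of \cite{RK} has three parts.\footnote{Our comparison of proofs is with \cite{RK}. The results of \cite{Wu} are described as reported there, and we have not seen the full text of \cite{Y}.}
\begin{enumerate}[(i)]
\item \textbf{The lower bound.} The inequalities $\epsilon_i\leq\eta^*$ and $\epsilon_{i,j}\leq\eta^*$ are proved separately, each according to the sign of a difference \cite[Proposition 1]{RK}.
\item \textbf{The upper bound.} The three statements of Theorem \ref{main} are treated in turn, mostly by estimating the radicals in \eqref{pcs}. This leads to eight subcases, of which five are written out and three are left to analogy.
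\item \textbf{Uniqueness.} A further argument, over eight and sixteen sign patterns, shows that all optimal solutions have the same $\tilde a_{bw}$ \cite[Proposition 2]{RK}.
\end{enumerate}
Below, one chain of inequalities replaces part (ii), and a second replaces both (i) and (iii).

\section{A Simplified Analytical Framework for the Nonlinear BWM}
The whole proof of Theorem \ref{main} is in Section \ref{core}. The rest of the section derives consequences.

\subsection{Calculation of Weights}
\subsubsection{Optimal Objective Value}\label{core}
Let $D_0=D\cup\{0\}$, where the index $0$ stands for the best-to-worst comparison. For $x\in\mathbb R$, define
\[
f_0(x)=(a_{bw}+x)_+,\qquad f_i(x)=(a_{bi}+x)_+\,(a_{iw}+x)_+\quad(i\in D).
\]
Each $f_k$ is nondecreasing and takes every positive value exactly once. Complete \eqref{roots} by setting $x_{i,0}=-x_{0,i}$ and $x_{0,0}=0$. Then $x_{l,k}=-x_{k,l}$ for all $k,l\in D_0$, and therefore
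\[
m=\max\{x_{k,l}:k,l\in D_0\}.
\]

\begin{proposition}\label{cross}
For all $k,l\in D_0$, we have $f_k(x_{k,l})=f_l(-x_{k,l})>0$.
\end{proposition}
\begin{proof}
The assertion is symmetric in $k$ and $l$, and it is trivial for $k=l=0$. By \eqref{roots}, $x_{0,i}$ is the smaller root of the first equation below, and $x_{i,j}$ is the root of the second, which is linear:
\[
a_{bw}+x=(a_{bi}-x)(a_{iw}-x),\qquad (a_{bi}+x)(a_{iw}+x)=(a_{bj}-x)(a_{jw}-x).
\]
It remains to check that all factors are positive at these roots. In the first equation, the right side is the larger at $x=-a_{bw}$ and the smaller at $x=\min\{a_{bi},a_{iw}\}$. So the smaller root is real and lies strictly between these points. For the second,
\[
x_{i,j}<\frac{a_{bj}a_{jw}}{a_{bj}+a_{jw}}<\min\{a_{bj},a_{jw}\},
\]
and interchanging $i$ and $j$ gives $-x_{i,j}<\min\{a_{bi},a_{iw}\}$.
\end{proof}

\begin{theorem}\label{unified}
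Choose any $u,v\in D_0$ with $x_{u,v}=m$, and let $t=f_u(m)=f_v(-m)>0$. Then $\eta^*=m$, the system $P(t)$ is an optimally modified PCS, and every optimally modified PCS has $\tilde a_{bw}=t$.
\end{theorem}
\begin{proof}
Since $x_{k,l}\leq m$, Proposition \ref{cross} and monotonicity give $f_l(-m)\leq f_k(m)$ for all $k,l\in D_0$. In particular,
\begin{equation}\label{first}
f_k(-m)\leq f_u(m)=t=f_v(-m)\leq f_k(m)\qquad\text{for all }k\in D_0.
\end{equation}
Let $s_0$ be the amount that $P(t)$ adds to $a_{bw}$, and $s_i$ the amount that it adds to both $a_{bi}$ and $a_{iw}$. Then $s_k$ is the unique point at which $f_k$ equals $t$, so \eqref{first} gives $-m\leq s_k\leq m$. Thus $P(t)$ is feasible for \eqref{problem} with $\eta=m$.

Now take any feasible solution of \eqref{problem} with $\eta\leq m$. Each of its entries $\tilde a$ satisfies $(a-\eta)_+\leq\tilde a\leq a+\eta$, where $a$ is the corresponding given entry. As $\tilde a_{bw}=\tilde a_{bi}\tilde a_{iw}$, we get $f_k(-\eta)\leq\tilde a_{bw}\leq f_k(\eta)$ for all $k\in D_0$. Hence
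\begin{equation}\label{second}
t=f_v(-m)\leq f_v(-\eta)\leq\tilde a_{bw}\leq f_u(\eta)\leq f_u(m)=t.
\end{equation}
Equality holds throughout. So $\tilde a_{bw}=t$, and $\eta=m$ because $f_u$ takes the value $t$ only once.
\end{proof}

By \eqref{roots}, $x_{0,i}$ has the sign of $a_{bi}a_{iw}-a_{bw}$, and $x_{i,j}$ has the sign of $a_{bj}a_{jw}-a_{bi}a_{iw}$. Statements 1, 2 and 3 of Theorem \ref{main} are therefore Theorem \ref{unified} with $(u,v)=(i_0,0)$, $(0,j_0)$ and $(i_0,j_0)$, respectively. This completes the proof of Theorem \ref{main}.

\subsubsection{Best Weights and Interval-Weights}
From now on, $u$, $v$ and $t$ are as in Theorem \ref{unified}. The ratios of any weights admissible in \eqref{weights} form a feasible solution of \eqref{problem} with the same objective value. Conversely, an optimally modified PCS has positive entries because $t>0$. It is therefore the system of ratios of exactly one weight set,
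\begin{equation}\label{normalize}
w_k=\frac{\tilde a_{kw}}{\sum_{j\in C}\tilde a_{jw}},\qquad k\in C.
\end{equation}
So $\epsilon^*=\eta^*=m$, and \eqref{normalize} is a bijection between the optimal solutions of the two problems. We next recover \cite[Theorem 3]{RK}.

\begin{proposition}\label{best}
The system $P(t)$ is the unique best optimally modified PCS.
\end{proposition}
\begin{proof}
Every optimally modified PCS has $\tilde a_{bw}=t$ and $\tilde a_{bi}\tilde a_{iw}=t=(a_{bi}+s_i)(a_{iw}+s_i)$, with all factors positive. If it differs from $P(t)$ at $i\in D$, then one of $\tilde a_{bi}-a_{bi}$ and $\tilde a_{iw}-a_{iw}$ lies above $s_i$ and the other below. So one of them has absolute value greater than $|s_i|$.
\end{proof}

To describe all optimal solutions, put $L_b=U_b=t$, $L_w=U_w=1$ and, with the convention $t/0=\infty$,
\[
L_i=\max\Big\{a_{iw}-m,\frac{t}{a_{bi}+m}\Big\},\qquad
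U_i=\min\Big\{a_{iw}+m,\frac{t}{(a_{bi}-m)_+}\Big\}\qquad(i\in D).
\]

\begin{proposition}\label{intervals}
The optimal weights of criterion $k\in C$ form the interval
\[
\left[\frac{L_k}{L_k+\sum_{j\neq k}U_j},\ \frac{U_k}{U_k+\sum_{j\neq k}L_j}\right].
\]
\end{proposition}
\begin{proof}
An optimal solution has $\eta=m$, $\tilde a_{bw}=t$ and $\tilde a_{bi}=t/\tilde a_{iw}$. The remaining constraints of \eqref{problem} say exactly that $\tilde a_{iw}\in[L_i,U_i]$ for each $i\in D$. On this box, the weight \eqref{normalize} is continuous, increasing in $\tilde a_{kw}$ and decreasing in the other entries.
\end{proof}

This is the interval formula used in \cite{RK}, except for the positive part in $U_i$, which is needed when $a_{bi}<m$ (see Example 2).

\subsubsection{Multiple Best or Worst Criteria}
Suppose here that all comparison values are at least $1$. As noted in \cite{RK}, fewer candidates for $m$ then suffice.

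\begin{proposition}\label{reduce}
The pair $(u,v)$ can be chosen with $u\in D_1\cup\{0\}$ and $v\in D_2\cup\{0\}$.
\end{proposition}
\begin{proof}
If $u\in D\setminus D_1$, then $t=f_u(m)\geq a_{bw}+m=f_0(m)$. If $v\in D\setminus D_2$, then $m<a_{bv}$ because $t>0$, and so
\[
t=a_{bv}a_{vw}-m(a_{bv}+a_{vw}-m)\leq a_{bw}-m\leq f_0(-m).
\]
In either case \eqref{first} with $k=0$ forces equality, so replacing that index by $0$ preserves $f_u(m)=t=f_v(-m)$. The new pair still has $x_{u,v}=m$, since $x_{u,v}<m$ would give $f_u(x_{u,v})<t<f_v(-x_{u,v})$.
\end{proof}

When several criteria are tied as best or as worst, the model of \cite{RK} gives tied criteria equal weights. This amounts to problem \eqref{problem} with the tied criteria deleted from $D$. Theorem \ref{unified} and Propositions \ref{best} and \ref{intervals} apply to it, with $L_k=U_k=t$ for each best criterion and $L_k=U_k=1$ for each worst one. A deleted criterion has $\{a_{bi},a_{iw}\}=\{1,a_{bw}\}$ and so lies outside $D_1\cup D_2$. By Proposition \ref{reduce}, the deletion changes neither $m$ nor $t$.

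\subsection{Consistency Analysis}
For $a\geq1$, the consistency index $\mathrm{CI}_a(n)$ is the supremum of $\epsilon^*$ over all PCSs on $n$ criteria with $a_{bw}=a$ and all entries in $[1,a]$. Its formula in \cite{RK} also follows from the equation $f_u(m)=f_v(-m)$.

\begin{proposition}
Let $\alpha=(2a+1-\sqrt{8a+1})/2$. Then $\mathrm{CI}_a(3)=\alpha$, and $\mathrm{CI}_a(n)=\max\{\alpha,(a-1)/2\}$ for $n\geq4$.
\end{proposition}
\begin{proof}
A criterion $j\in D$ with $a_{bj}=a_{jw}=a$ gives $x_{0,j}=\alpha$. If $n\geq4$, a further criterion $i\in D$ with $a_{bi}=a_{iw}=1$ gives $x_{i,j}=(a-1)/2$. This proves the lower bounds.

For the upper bounds we may assume $m>0$, so that $u\neq v$. Also $m<a$, because $f_v(-m)>0$. If $u,v\in D$, then $n\geq4$ and $(1+m)^2\leq t\leq(a-m)^2$, so $m\leq(a-1)/2$. If $u=0$, then $a+m=t\leq(a-m)^2$. If $v=0$, then $a-m=t\geq1+2m$, so again $(a-m)^2\geq t+2m=a+m$. The roots of $(a-x)^2=a+x$ are $\alpha$ and a number greater than $a$. Hence $m\leq\alpha$ in the last two cases.
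\end{proof}

\subsection{Numerical Examples}
In both examples, $n=4$, $b=1$ and $w=4$.

\medskip\noindent
\textbf{Example 1} (\cite[Example 5]{RK})\textbf{:} Let $A_b=(1,1,2,2)$ and $A_w=(2,1,2,1)^T$. The positive values of $x_{k,l}$ are $x_{2,0}\approx0.3028$, $x_{0,3}\approx0.4384$ and $x_{2,3}=1/2$. So $\epsilon^*=1/2$ and $t=f_2(1/2)=f_3(-1/2)=9/4$. Equations \eqref{pcs} and \eqref{normalize} give the weights $(0.36,0.24,0.24,0.16)$. The opposite labelling in statement 3 of Theorem \ref{main} would give $t=25/4$, which is not within $\epsilon^*$ of $a_{bw}=2$.

\medskip\noindent
\textbf{Example 2:} Let $A_b=(1,6,2,6)$ and $A_w=(6,6,3,1)^T$. The positive values of $x_{k,l}$ are $x_{0,2}=3$ and $x_{3,2}=30/17$. So $\epsilon^*=3$ and $t=9$. We get $L_2=U_2=3$, $L_3=9/5$ and $U_3=6$, and the interval-weight of criterion $3$ is $[9/74,\,6/19]$. Without the positive part, the formula for $U_3$ would return $-9$.

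\section{Conclusions and Future Directions}
The optimal value of the nonlinear BWM is the largest of the numbers $x_{k,l}$ at which $f_k(x)$ and $f_l(-x)$ meet. Their common value at that point is the optimal best-to-worst ratio. The chains \eqref{first} and \eqref{second} prove both facts, and with them all three statements of the theorem of Ratandhara and Kumar.

These chains use only that each criterion confines $\tilde a_{bw}$ to an interval that grows with the permitted error. It would be interesting to see which other min-max models of BWM, such as those with unequal tolerances or fuzzy comparisons, can be solved in the same way.

\end{document}
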